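\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.95cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\MH}{\mathrm{MH}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Spectral gaps for the skipping sampler on arbitrary supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The skipping sampler of Moriarty, Vogrinc and Zocca extends a Metropolis proposal along a straight line until it re-enters the support $A$ of the target. Its known guarantees are inherited from random walk Metropolis, and say little when that algorithm fails. We prove guarantees which require no connectedness, boundary regularity or isoperimetry of $A$. Irreducibility is characterised exactly, and the Peskun ordering is extended to random walks with longer steps. For bounded $A$ we obtain a spectral gap of optimal order in the step size $h$, and determine the worst-case conductance up to constants. Finally we identify the limit of the rescaled gap as $h\to0$ for every bounded measurable $A$. Uniformly over sets of volume bounded below, the gap asymptotically obeys the sharp Payne--Weinberger bound for convex sets.
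\end{abstract}

\section{Introduction}

Random walk Metropolis (RWM) can be arbitrarily slow, or reducible, when the support of its target is not convex. The \emph{skipping sampler} of Moriarty, Vogrinc and Zocca \cite{MVZ} was designed for this situation. When a proposal falls outside the support, it takes further steps in the same direction until it lands in the support again. We study this sampler under the following standing assumption.

\begin{assumption}
The target $\pi$ is a Borel probability density on $\RR^d$, with support $A:=\{x:\pi(x)>0\}$.
\end{assumption}

The main results of \cite{MVZ}, Theorems 3.1 and 3.2 there, state that the skipping sampler inherits irreducibility, a spectral gap and a central limit theorem from RWM with the same underlying proposal. They show that skipping does no harm, but not that it helps. For instance, let $\pi$ be uniform on two separated balls and let the proposal be $\mathcal N(0,h^2I)$. The gap of RWM, and hence the resulting guarantee, is then at most $e^{-c/h^2}$ for small $h$.

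We show that skipping removes such obstructions. For the same proposal, a sufficiently large halting index, and the uniform target on \emph{any} Borel set $A$ of diameter at most $D$, the gap $\lambda$ of the skipping sampler satisfies
\begin{equation}\label{eq:intro}
\lambda\ \ge\ c_d\,\frac{|A|}{D^d}\,\frac{h^2}{D^2}\quad\text{for all } h\le D,
\qquad\qquad
\lambda\ \ge\ (1-o(1))\,\frac{\bpi^2h^2}{2D^2}\quad\text{as } h\to0 .
\end{equation}
Here $|A|$ is Lebesgue measure and $\bpi=3.14\ldots$ The $o(1)$ term is uniform over all sets with volume bounded below, so $A$ may vary with $h$ and have structure at the scale of a single step. The constant in the second bound is optimal, and is the one which RWM achieves on the worst \emph{convex} set of diameter $D$.

\subsection{Related work}

The skipping sampler grew out of the ghost sampler \cite{ghost} and is related to the sequential proposals of Park and Atchad\'e \cite{PA}, who also argue through the Peskun--Tierney ordering \cite{Tierney}. We are not aware of an earlier lower bound on its spectral gap other than the gap of RWM.

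Quantitative bounds for local samplers rest on isoperimetric or Poincar\'e inequalities for the target. See \cite{ALPW,LT,AP} for RWM, and \cite{VW} for sampling non-convex bodies under an additional volume growth condition. Such inequalities fail when $A$ has separated components. The volume ratio in \eqref{eq:intro} is familiar from Smith's bound for hit-and-run \cite{Smith}, an algorithm which requires exact sampling along lines.

Diaconis, Lebeau and Michel \cite{DLM} identified the small-step limit of the gap of RWM on a fixed connected Lipschitz domain as a Neumann eigenvalue, and Michel \cite{Michel} studied domains with cusps. On convex domains this eigenvalue is bounded below by the Payne--Weinberger inequality \cite{PW,FNT}. The closest analogue of our limit comes from kinetic theory. Bardos, Bernard, Golse and Sentis \cite{BBGS} showed that, for a fixed regular geometry, transparent inclusions acquire infinite diffusivity in the diffusion limit of the linear Boltzmann equation. The holes of $A$ play the same role here, but we allow arbitrary measurable sets which vary with $h$.

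Several of our tools are standard: comparison along paths \cite{DSC}, weak limits of difference quotients \cite{BBM}, the compactness underlying velocity averaging \cite{GLPS}, and localisation \cite{PW,KLS}. The step specific to skipping is identity \eqref{eq:key}, which rewrites the skipping energy on a line as the energy of a walk without holes.

Section \ref{sec:sampler} recalls the sampler and Section \ref{sec:results} states the results. Section \ref{sec:impl} discusses cost and extensions, Section \ref{sec:ex} gives examples showing sharpness, and Section \ref{sec:proofs} contains the proofs.

\section{Skipping sampler}\label{sec:sampler}

\begin{assumption}\label{ass:q}
The underlying proposal $q$ is a continuous probability density on $\RR^d$ with $q(x)=q(-x)$ and $q(0)>0$.
\end{assumption}

Let $\Phi$ be the direction of a draw from $q$. Given $\Phi$, let $R=R_1,R_2,\dots$ be i.i.d.\ with density proportional to $r^{d-1}q(r\Phi)$, and put $S_k=R_1+\dots+R_k$, with $S_0=0$. The \emph{skipping chain} from $x$ is $Z_k=x+S_k\Phi$. We write $q_n$ for the density of $Z_n-x$. It is symmetric, and $q_1=q$.

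For $x\in A$, let $0=T_0<T_1<\cdots$ be the successive times at which $Z_k\in A$, with $T_j=\infty$ once there are no more. Put $Y_j=Z_{T_j}$ and $T=T_1$. The \emph{halting index} $K$ is an independent random variable in $\{1,2,\dots\}\cup\{\infty\}$. As in \cite{MVZ} we require:

\begin{assumption}\label{ass:K}
$\E_x[T\wedge K]<\infty$ for every $x\in A$.
\end{assumption}

If $T\le K$, the skipping sampler moves from $x$ to $Y_1$ with probability $1\wedge\pi(Y_1)/\pi(x)$. In all other cases it stays at $x$. Its kernel $P$ is $\pi$-reversible \cite[Proposition 2.1]{MVZ}, with Dirichlet form
\begin{equation}\label{eq:form}
\cE(f):=\langle (I-P)f,f\rangle_{L^2(\pi)}
=\frac12\int_A\E_x\big[(\pi(x)\wedge\pi(Y_1))\,(f(Y_1)-f(x))^2;\ T\le K\big]\,dx .
\end{equation}

Given $\Phi=\theta$, the skipping chain moves along an oriented line $L=y+\RR\theta$ with $y\in\theta^\perp$. We give such lines the measure $dL=\PP[\Phi\in d\theta]\,dy$. When working on a single line we identify it with $\RR$, so that the chain moves to the right, and continue to write $A$ for the trace of the support. The next result is a version of Kac's formula.

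\begin{proposition}\label{prop:kac}
On a fixed oriented line, let $Z^-(z)$ be the first point of the sequence $(z-S_k)_{k\ge0}$ which lies in $A$. For Borel functions $w,\psi\ge0$, with $w(Z^-(z)):=0$ if there is no such point:
\begin{enumerate}[(i)]
\item $\displaystyle\int_Aw(x)\,\E_x\sum_{0\le k<T}\psi(Z_k)\,dx=\int_\RR\psi(z)\,\E\, w(Z^-(z))\,dz$;
\item $\displaystyle\int_A\E_x[\psi(Y_j);\,T_j<\infty]\,dx\le\int_A\psi(x)\,dx$ for all $j\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) In the $k$-th term substitute $z=x+S_k$ and reverse the order of $R_1,\dots,R_k$. The conditions $x\in A$ and $Z_1,\dots,Z_k\notin A$ become the condition that $(z-S_i)_{i\ge0}$ first meets $A$ at $i=k$. Now sum over $k$.

(ii) The same substitution on $\{T=k\}$ shows that for $j=1$ the left side equals
\[
\int_A\psi(z)\,\PP[z-S_k\in A\text{ for some }k\ge1]\,dz .
\]
The general case follows by induction and the strong Markov property.
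\end{proof}

\section{Theoretical results}\label{sec:results}

The sampler $(X_i)$ is \emph{$\pi$-irreducible} if from every $x\in A$ it reaches every set of positive $\pi$-measure with positive probability. It is \emph{Harris recurrent} if these probabilities all equal one. Put $Q:=\sum_{n\ge1}\PP[K\ge n]\,q_n$.

\begin{theorem}[SLLN]\label{thm:slln}
The skipping sampler is $\pi$-irreducible if and only if
\begin{equation}\label{eq:irr}
\int_AQ(y-x)\,dy>0\ \text{ for all }x\in A,
\qquad
\int_S\int_{A\setminus S}Q(y-x)\,dy\,dx>0\ \text{ for all } S\subset A\text{ with }0<\pi(S)<1 .
\end{equation}
It is then Harris recurrent, and $\frac1n\sum_{i<n}f(X_i)\to\pi(f)$ almost surely for every $f\in L^1(\pi)$ and every $X_0\in A$. If $\PP[K\ge n]>0$ for all $n$, then \eqref{eq:irr} holds for every target.
\end{theorem}

RWM is the case $K\equiv1$, and $Q\ge q$, so this contains \cite[Theorem 3.1]{MVZ}. With a geometric halting index, for example, the hypothesis of that theorem can be dropped.

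Define the spectral gap, as in \cite{MVZ}, and the conductance by
\[
\lambda:=\inf_f\frac{\cE(f)}{\Var_\pi f},\qquad
\gamma:=\inf_{S}\frac{\cE(1_S)}{\Var_\pi 1_S}\ \ge\ \lambda,
\]
where the infima are over functions of finite positive variance. Let $\sigma^2(f)\in[0,\infty]$ be the asymptotic variance in stationarity. Write $\cE_n$, $\lambda_n$ and $\sigma_n^2$ for the same objects for $\MH(\pi,q_n)$, the RWM whose proposal consists of $n$ collinear steps.

For a positive function $w$ on $A$, let $\kappa(w)$ be the largest $\kappa\in[0,1]$ such that
\[
w(z)\ge\kappa\,\big(w(x)\wedge w(y)\big)\qquad\text{whenever }x,y\in A\text{ and }z\in A\cap[x,y].
\]
Then $\kappa(\pi)=1$ when $\pi$ is uniform, or is a log-concave density conditioned on an arbitrary event. In general $\kappa(\pi)\ge\inf_A\pi/\sup_A\pi$.

\begin{theorem}\label{thm:comp}
Put $c_1=1$, and $c_n=\kappa(\pi)\,\PP[K\ge n]/n^2$ for $n\ge2$. For every $n\ge1$ and $f\in L^2(\pi)$:
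\begin{enumerate}[(i)]
\item $\cE(f)\ge c_n\cE_n(f)$, and $\cE(f)\ge nc_n\cE_n(f)$ if $f$ is an indicator;
\item $\lambda\ge c_n\lambda_n$;
\item if $c_n>0$, then $\sigma^2(f)+\Var_\pi f\le c_n^{-1}\big(\sigma_n^2(f)+\Var_\pi f\big)$.
\end{enumerate}
\end{theorem}

The inequalities of \cite[Theorem 3.2]{MVZ} are the case $n=1$. Under \eqref{eq:irr}, the central limit theorem holds whenever $\sigma^2(f)<\infty$ \cite{KV}, and hence for all $f\in L^2(\pi)$ when $\lambda>0$.

The remaining results make no reference to RWM. To state them we introduce a step size.

\begin{assumption}\label{ass:h}
The density $q$ is radially symmetric and $q(x)\le Ce^{-c\|x\|}$ for some $C,c>0$. The support has diameter at most $D$. The sampler uses the proposal $h^{-d}q(\cdot/h)$ with $0<h\le D$, and a halting index $K\ge C_0D/h$, where $C_0=C_0(q)$ is the constant of Lemma \ref{lem:renewal}.
\end{assumption}

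Under this assumption $R_k$ and $S_k$ still refer to $q$. Thus $Z_k=x+hS_k\Phi$, and $q_n$ is the density of $hS_n\Phi$. Put $\mu_j=\E R^j$. For the standard Gaussian, $\mu_2=d$.

\begin{theorem}\label{thm:gap}
Under Assumption \ref{ass:h} there is $c>0$, depending only on $q$ and $d$, such that for every bounded target
\[
\lambda\ \ge\ \frac{c\,\kappa(\pi)}{\|\pi\|_\infty D^d}\Big(\frac hD\Big)^2,
\qquad
\gamma\ \ge\ \frac{c\,\kappa(\pi)}{\|\pi\|_\infty D^d}\,\frac hD .
\]
\end{theorem}

For uniform targets in dimension $d\ge2$, the conductance bound is optimal up to a constant in $h$ and $|A|$ simultaneously. The gap bound has the optimal order in each of them separately (Section \ref{sec:ex}).

For small steps the volume factor disappears. Fix a continuous function $\rho:\RR^d\to(0,\infty)$, and write $\lambda_h(A)$ for the gap when $\pi\propto\rho1_A$. Given a bounded Borel set $\Omega$, call a pair $(f,V)$ \emph{admissible on $\Omega$} if $f:\Omega\to\RR$ is bounded and Borel, $V\in L^2(\RR^d;\RR^d)$ vanishes outside $\Omega$, and
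\begin{equation}\label{eq:adm}
f(y)-f(x)=\int_0^1V\big(x+s(y-x)\big)\cdot(y-x)\,ds\qquad\text{for a.e. }(x,y)\in\Omega\times\Omega .
\end{equation}
Informally, $V$ is the gradient of $f$, and $f$ takes the same value at both ends of any chord across a hole. For a Borel function $a:\RR^d\to[0,1]$ such that $\{a>0\}$ is bounded and has positive measure, put
\[
\Lambda(a):=\inf\frac{\int\|V\|^2\rho\,dx}{\min_{c\in\RR}\int(f-c)^2a\rho\,dx}.
\]
The infimum is over admissible pairs on $\{a>0\}$ with $f$ not a.e.\ constant, and $\inf\emptyset=\infty$.

\begin{theorem}\label{thm:limit}
Under Assumption \ref{ass:h}:
\begin{enumerate}[(i)]
\item For every bounded Borel set $A$ of positive measure,
\[
\lim_{h\to0}\frac{\lambda_h(A)}{h^2}=\frac{\mu_2}{2d}\,\Lambda(1_A)\ \in(0,\infty].
\]
\item Suppose that $-\log\rho(x)-\frac m2\|x\|^2$ is convex for some $m\ge0$. Fix a closed ball $B$ and $v>0$, and let $\cA$ be the class of all Borel sets $A\subset B$ with diameter at most $D$ and $|A|\ge v$. Then
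\[
\liminf_{h\to0}\ \inf_{A\in\cA}\frac{\lambda_h(A)}{h^2}\ \ge\ \frac{\mu_2}{2d}\,\max\Big\{\frac{\bpi^2}{D^2},\,m\Big\}.
\]
\end{enumerate}
\end{theorem}

Part (ii) does not follow from part (i), since the set may change with $h$. For RWM the left side of (ii) is zero as soon as $\cA$ contains a union of two separated sets of positive measure.

\section{Implementation and extensions}\label{sec:impl}

\subsection{Choice of $K$}

The large halting index in Assumption \ref{ass:h} need not make a typical iteration expensive. Suppose that $A$ lies in a known bounded convex set $B$. The skipping chain may then be stopped on leaving $B$, which does not alter $P$. One iteration evaluates $\pi$ at most $\#\{0\le k<T:Z_k\in B\}$ times. By Proposition \ref{prop:kac}(i), the stationary mean of this number is at most $\|\pi\|_\infty|B|$, whatever $h$ and $K$ are.

\subsection{Hybrid slice sampler}

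The factor $\kappa(\pi)$ is absent when the skipping step is applied to the slice $A_t=\{\pi>t\}$, as in \cite[Section 5.2]{MVZ} and \cite{PA}. The Dirichlet form of that algorithm is $\int_0^\infty|A_t|\,\cE^{t}(f)\,dt$, where $\cE^t$ refers to the uniform target on $A_t$. Since $\pi(x)\wedge\pi(y)=\int_0^\infty1_{A_t}(x)1_{A_t}(y)\,dt$, the form $\cE_n$ decomposes in the same way (compare \cite{RU}). Applying Theorem \ref{thm:comp}(i) on each slice therefore gives that statement with $\kappa=1$ for every target. The rest of Theorems \ref{thm:comp} and \ref{thm:gap} then follows with $\kappa=1$, by the same proofs.

\subsection{Limitations}

The volume ratio in Theorem \ref{thm:gap} is typically exponentially small in $d$. Theorem \ref{thm:limit}(ii) is proved by compactness, and gives no explicit threshold for $h$. For uniform targets with $d\ge2$, $D=1$ and volume $v$, the worst-case gap lies between constant multiples of $h^2v$ and $hv$. We do not determine its order when $h$ and $v$ tend to zero together.

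\section{Examples}\label{sec:ex}

\subsection{Two rods}

Let $d\ge2$ and, by scaling, $D=4$. Let $\pi$ be uniform on $A=([0,1]\cup[2,3])\times B_r$, where $B_r\subset\RR^{d-1}$ is a ball of radius $r\le1$. Let $S$ be one of the two rods. A line meeting both rods makes an angle $O(r)$ with their axis, so these lines have $dL$-measure $O(r^{2(d-1)})$.

On such a line, a move between the rods includes a step across the hyperplane $\{x_1=3/2\}$. Apply Proposition \ref{prop:kac}(i) with $w=1$, and with $\psi(z)$ the probability that a step from $z$ crosses this hyperplane. It shows that such moves have total mass at most $\int\psi=h\mu_1$. Hence
\[
\lambda\le\gamma\le4\cE(1_S)\le C\,h\,r^{2(d-1)}/|A|\le C'h|A| .
\]
This matches the conductance bound of Theorem \ref{thm:gap}. It also shows that the lower bound on the volume cannot be omitted from Theorem \ref{thm:limit}(ii).

\subsection{Convex supports}

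If $A$ is convex, then $(f,1_A\nabla f)$ is admissible for every smooth $f$. Take $\rho\equiv1$, the box $A=[0,l]\times[0,\varepsilon]^{d-1}$ and $f=\cos(\bpi x_1/l)$. Then $\Lambda(1_A)\le\bpi^2/l^2$, and $l$ may be taken close to $D$ when $\varepsilon$ is small. Next take $\rho=e^{-m\|x\|^2/2}$ with $m>0$, a centred ball $A$, and $f=x_1$. Then $\Lambda(1_A)\le1/\Var_\pi(x_1)$, which tends to $m$ as the radius grows.

By Theorem \ref{thm:limit}(i), neither constant in Theorem \ref{thm:limit}(ii) can be increased. It follows also that the power $h^2$ in Theorem \ref{thm:gap} is optimal. So is the power $n^2$ in Theorem \ref{thm:comp}, from which it is derived.

\section{Proofs}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants which may change from line to line.

\subsection{Proofs of Theorems \ref{thm:slln} and \ref{thm:comp}}

\begin{lemma}\label{lem:tele}
Let $w>0$ and $f$ be Borel functions on $A$, and let $p\in\{1,2\}$. Then
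\[
\kappa(w)\int_A\!\int_A(w(x)\wedge w(y))\,|f(y)-f(x)|^p\,q_n(y-x)\,dy\,dx
\le n^p\!\int_A\E_x\big[(w(x)\wedge w(Y_1))\,|f(Y_1)-f(x)|^p;\,T\le n\big]dx .
\]
\end{lemma}

\begin{proof}
Put $H_j=(w(Y_j)\wedge w(Y_{j+1}))\,|f(Y_{j+1})-f(Y_j)|^p$ on the event $\{T_{j+1}\le T_j+n<\infty\}$, and $H_j=0$ otherwise. The strong Markov property and Proposition \ref{prop:kac}(ii), applied on each line, give
\begin{equation}\label{eq:H}
\int_A\E_xH_j\,dx\le\int_A\E_xH_0\,dx .
\end{equation}
If $Z_n\in A$, then $Z_n=Y_J$ for some $J\le n$. The points $Y_0,\dots,Y_J$ lie in $A\cap[x,Z_n]$, and $T_J=n$. By the definition of $\kappa$ and H\"older's inequality,
\[
\kappa(w)\,(w(x)\wedge w(Z_n))\,|f(Z_n)-f(x)|^p\le n^{p-1}\sum_{j<n}H_j .
\]
Take expectations, integrate over $x$ and use \eqref{eq:H}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slln}]
The law of $Y_1$ on $\{T\le K\}$ is dominated by $Q(y-x)\,dy$. So if the first condition in \eqref{eq:irr} fails at $x$, the sampler never leaves $x$. If the second fails for $S$, the stationary sampler never passes from $S$ to $A\setminus S$. Either failure rules out irreducibility.

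Now assume \eqref{eq:irr}, and suppose that $\cE(1_S)=0$. Since $\pi>0$ on $A$, the right side in Lemma \ref{lem:tele} vanishes for $w\equiv1$, $f=1_S$ and every $n$ with $\PP[K\ge n]>0$. Hence $\int_S\int_{A\setminus S}Q(y-x)\,dy\,dx=0$, and so $\pi(S)\in\{0,1\}$. The stationary sampler is therefore ergodic, and Birkhoff's theorem gives the SLLN for $f$ from $\pi$-almost every starting point.

By the first condition in \eqref{eq:irr}, from any $x\in A$ the sampler accepts a move after a geometric time. Its law just after that move is absolutely continuous with respect to $\pi$. The SLLN therefore holds from $x$. Applied to indicators, it gives Harris recurrence and irreducibility.

Finally, by Assumption \ref{ass:q} there is $r_0>0$ such that $q>0$ on the ball of radius $r_0$. Then $q_n>0$ a.e.\ on the ball of radius $nr_0$. If $\PP[K\ge n]>0$ for all $n$, it follows that $Q>0$ a.e., and \eqref{eq:irr} holds.
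\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
Restrict the expectation in \eqref{eq:form} to the event $\{T\le n\le K\}$. For $n=1$ this gives (i) directly. For $n\ge2$, use the independence of $K$ and Lemma \ref{lem:tele} with $w=\pi$, taking $p=2$ in general and $p=1$ for indicators. Part (ii) is immediate from (i). For centred $f$, the spectral theorem gives
\[
\sigma^2(f)+\Var_\pi f=2\sup_{g\in L^2(\pi)}\{2\langle f,g\rangle-\cE(g)\},
\]
and likewise for $\MH(\pi,q_n)$. Inserting (i) and rescaling $g$ proves (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}}

From now on $q$ is as in Assumption \ref{ass:h}. Then $\Phi$ is uniform on the unit sphere, whose area we denote by $\omega$, and the density $\xi$ of $R$ does not depend on $\Phi$. Put $u_n=\sum_{k=1}^n\xi^{*k}$ and $u=\sum_{k\ge1}\xi^{*k}$.

\begin{lemma}\label{lem:renewal}
There are constants $c,C,C_0>0$, depending only on $q$, such that:
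\begin{enumerate}[(i)]
\item $c\,(t\wedge1)^{d-1}\le u(t)\le C$ for all $t>0$;
\item if $s\ge1$ and $n\ge C_0s$, then $\PP[S_n\le s]\le e^{-s}$, and $u_n(t)\ge c\,(t\wedge1)^{d-1}$ for $0<t\le s$;
\item for every bounded Borel set $E\subset(0,\infty)$, we have $\PP[S_k\notin E\text{ for all }k]\le Ce^{-c\sqrt{|E|}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $u=\xi*U$, where $U$ is the renewal measure. The $U$-measure of unit intervals is bounded and $\xi(r)\le Ce^{-cr}$, so $u$ is bounded. The key renewal theorem \cite[Chapter XI]{Feller} gives $u(t)\to1/\mu_1$ as $t\to\infty$. Choose $r_0\le1$ with $\xi(t)\ge ct^{d-1}$ on $(0,r_0]$. Then $\xi^{*k}>0$ on $(0,kr_0)$, so $u$ is positive. It is also lower semicontinuous, being a sum of nonnegative continuous functions. Hence $u\ge c_*>0$ on $[r_0,\infty)$.

(ii) With $\beta=\E e^{-R}<1$ we have $\PP[S_n\le s]\le(e\beta^{C_0})^s$. For $t\le s$ we also have $u(t)-u_n(t)\le\|u\|_\infty\PP[S_n\le s]$. Choose $C_0$ so that $e\beta^{C_0}\le\min\{1/e,\,c_*/(2\|u\|_\infty)\}$. Then $u_n\ge c_*/2$ on $[r_0,s]$, while $u_n\ge\xi$ on $(0,r_0]$.

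(iii) First let $E'\subset[1,\infty)$ have measure one, and let $N$ be the number of visits of $(S_k)$ to $E'$. By (i), $\E N\ge c$ and $\E N^2\le(1+2\|u\|_\infty)\E N$. So $\PP[N>0]\ge(\E N)^2/\E N^2\ge p$ for a constant $p>0$. Next, the overshoot of $(S_k)$ over any given level exceeds $l$ with probability at most
\[
\PP[R>l]+\|u\|_\infty\E(R-l)_+\le Ce^{-cl}.
\]

We may assume that $l:=\sqrt{|E|}$ is large. Put $k=\lfloor l^2/(l+2)\rfloor$, and choose subsets $E_1,\dots,E_k$ of $E\cap[1,\infty)$ with $|E_i|=1$ and $\inf E_{i+1}\ge\sup E_i+l+1$. If the overshoot over $\sup E_i$ is at most $l$, then the walk goes on to visit $E_{i+1}$ with conditional probability at least $p$. So it misses $E$ with probability at most $(1-p)^k+Cke^{-cl}$.
\end{proof}

Put $n_h=\lceil C_0D/h\rceil$, so that $K\ge n_h$. Since $q_k(y)=\xi^{*k}(\|y\|/h)/(\omega h\|y\|^{d-1})$, the lemma gives
\begin{equation}\label{eq:green}
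\sum_{k\ge1}q_k(y)\le\frac{C}{h\|y\|^{d-1}},
\qquad
\sum_{k\le n_h}q_k(y)\ge\frac{c}{hD^{d-1}}\quad\text{for }0<\|y\|\le D .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
By \eqref{eq:green} and the inequality $\pi(x)\wedge\pi(y)\ge\pi(x)\pi(y)/\|\pi\|_\infty$,
\[
\sum_{k\le n_h}\cE_k(f)\ge\frac{c\,\Var_\pi f}{hD^{d-1}\|\pi\|_\infty}.
\]
By Theorem \ref{thm:comp}(i), $\kappa(\pi)$ times the left side is at most $n_h^3\,\cE(f)$, and at most $n_h^2\,\cE(f)$ for indicators. Since $n_h\le(C_0+1)D/h$, both bounds follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}

Fix $\rho$ and the class $\cA$. For part (i), choose $B$ and $v$ so that $A\in\cA$. Constants may now depend on $q,\rho,B,D$ and $v$. Convexity of $-\log\rho$ is used only in Lemma \ref{lem:PW}.

On an oriented line define
\[
I_h(f;A):=\frac1{h^2}\int_A\E_x\big[(\rho(x)\wedge\rho(Y_1))\,(f(Y_1)-f(x))^2;\ T<\infty\big]\,dx .
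\]
If $K<T<\infty$ then $hS_{n_h}\le D$, an event of probability at most $e^{-D/h}$ by Lemma \ref{lem:renewal}(ii). Hence for each $M$, uniformly over $A\in\cA$ and $|f|\le M$,
\begin{equation}\label{eq:slice}
\frac{2\cE(f)}{h^2}\int_A\rho=\int I_h(f;A\cap L)\,dL+o(1)\qquad\text{as }h\to0 .
\end{equation}

The first lemma will allow us to restrict attention to bounded functions.

\begin{lemma}\label{lem:small}
Let $A\in\cA$, and let $g\in L^2(\pi)$ vanish outside a set $S\subset A$ with $|S|\le v/2$. Then
\[
\pi(g^2)\le C\,(|S|^{1/d}+h)^2\,h^{-2}\cE(g).
\]
\end{lemma}

\begin{proof}
Let $x\in S$. By \eqref{eq:green}, the skipping chain visits $A\setminus S$ by time $n_h$ with probability at least
\[
\frac1{n_h}\sum_{k\le n_h}\PP_x[Z_k\in A\setminus S]\ge p,
\]
for a constant $p>0$. Also by \eqref{eq:green}, its expected number of returns to $S$ is at most $Ch^{-1}\int_S\|y-x\|^{1-d}dy\le C|S|^{1/d}/h$. By Markov's inequality there is an integer $N\le C(1+|S|^{1/d}/h)$, independent of $x$, such that with probability at least $p/2$ some $J\le N$ has $T_J\le n_h$ and $g(Y_J)=0$.

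On this event $g(x)^2\le N\sum_{j<N}H_j$, where $H_j$ is as in the proof of Lemma \ref{lem:tele} with $w\equiv1$, $f=g$, $n=n_h$ and exponent $2$. By \eqref{eq:H},
\[
\frac p2\int_Ag^2\,dx\le N^2\int_A\E_xH_0\,dx .
\]
The claim follows, since $K\ge n_h$ and $\pi$ is bounded above and below on $A$ by positive constants.
\end{proof}

The next lemma is the core of the proof. The symbol $\rightharpoonup$ denotes weak-$*$ convergence in $L^\infty$.

\begin{lemma}\label{lem:line}
Let $h_n\to0$, let $A_n$ be Borel subsets of a fixed compact interval of a line, and let $|f_n|\le M$. Suppose that $f_n^j1_{A_n}\rightharpoonup b_j$ for $j=0,1,2$, and write $a=b_0$. If $I_*:=\liminf_n I_{h_n}(f_n;A_n)$ is finite, then there is an absolutely continuous $F:\RR\to\RR$ such that
\[
b_j=F^ja\ \text{ a.e.},\qquad F'=0\ \text{ a.e.\ on }\{a=0\},\qquad\mu_2\int F'^2\rho\le I_* .
\]
\end{lemma}

\begin{proof}
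Pass to a subsequence along which $I_n:=I_{h_n}(f_n;A_n)\to I_*$, and write $h=h_n$. We may assume that $a$ is not a.e.\ zero. Let $(\alpha,\beta)$ be the smallest open interval outside which $a=0$ a.e.

\emph{Step 1: filling in the holes.} Extend $f_n$ to $\RR$ as follows. Let $F_n(z)$ be the expected value of $f_n$ at the first point of $(z+hS_k)_{k\ge0}$ in $A_n$, the value being zero if there is no such point. Then $|F_n|\le M$, $F_n=f_n$ on $A_n$, and
\begin{equation}\label{eq:harm}
F_n(z)=\E F_n(z+hR)\qquad\text{for }z\notin A_n .
\end{equation}
Put $G_n(z,r)=(F_n(z+hr)-F_n(z))/h$ and $e_n(z)=\E\,G_n(z,R)^2$.

Start the skipping chain at $x\in A_n$. By \eqref{eq:harm}, $(F_n(Z_{k\wedge T}))_{k\ge1}$ is a bounded martingale. Its limit is $f_n(Y_1)1_{T<\infty}$, because $F_n$ vanishes to the right of $A_n$. Its increments are orthogonal to each other and to $F_n(Z_1)-f_n(x)$. Therefore
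\[
\E_x\big(f_n(Y_1)1_{T<\infty}-f_n(x)\big)^2=h^2\,\E_x\sum_{0\le k<T}e_n(Z_k).
\]
For any bounded Borel $w\ge0$, Proposition \ref{prop:kac}(i) now gives
\begin{equation}\label{eq:key}
\frac1{h^2}\int_{A_n}w(x)\,\E_x\big(f_n(Y_1)1_{T<\infty}-f_n(x)\big)^2dx=\int_\RR W_n(z)\,e_n(z)\,dz,
\qquad W_n(z):=\E\,w(Z^-(z)).
\end{equation}

\emph{Step 2: compactness.} Let $J=[s,t]\subset(\alpha,\beta)$. For large $n$, the measure of $A_n$ on each side of $J$ is bounded below. Take $w=1_{(-\infty,t]}$ in \eqref{eq:key}. Lemma \ref{lem:renewal}(iii) gives $\PP_x[T=\infty]=o(h^2)$ uniformly in $x\le t$. Applied to the backward walk, it also gives $W_n\ge1/2$ on $J$ for large $n$. Hence $\int_Je_n=O(1)$.

Choose a smooth probability density $\phi$ with compact support in $(0,r_0)$, so that $\phi+|\phi'|\le C\xi$. Put $\bar F_n(z)=\int\phi(r)F_n(z+hr)\,dr$. Then
\[
\bar F_n(z)-F_n(z)=h\int\phi(r)G_n(z,r)\,dr,\qquad\bar F_n'(z)=-\int\phi'(r)G_n(z,r)\,dr .
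\]
So $\bar F_n$ is bounded in $H^1(J)$, and $\bar F_n-F_n\to0$ in $L^2(J)$. Along a diagonal subsequence, $F_n\to F$ in $L^2_{\rm loc}(\alpha,\beta)$ for some $F\in H^1_{\rm loc}(\alpha,\beta)$. Since $F_n=f_n$ on $A_n$, we get $b_j=F^ja$ on $(\alpha,\beta)$. Outside this interval $a=b_j=0$ a.e.

\emph{Step 3: the derivative.} The functions $G_n$ are bounded in $L^2(J\times(0,\infty),\,dz\,\xi(r)dr)$. Test them against a smooth compactly supported function and move the difference quotient onto it. This shows that they converge weakly to $rF'(z)$.

Consequently $g_n(z):=\E\,G_n(z,R)$ converges weakly to $\mu_1F'$ in $L^2(J)$. By \eqref{eq:harm}, $g_n$ vanishes off $A_n$. For any Borel set $E\subset J\cap\{a=0\}$ we have $|A_n\cap E|\to0$, and so
\[
\Big|\int_Eg_n\Big|\le\|g_n\|_{L^2(J)}\,|A_n\cap E|^{1/2}\to0 .
\]
Thus $F'=0$ a.e.\ on $(\alpha,\beta)\cap\{a=0\}$.

\emph{Step 4: the energy bound.} For $\delta,\varepsilon>0$, use in \eqref{eq:key} the lower semicontinuous weight
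\[
w(x)=\Big(\min_{[x,x+\delta]}\rho\Big)\,1\Big\{\int_x^{x+\delta}a>\varepsilon\Big\}.
\]
The primitives of $1_{A_n}$ converge uniformly to that of $a$. So for large $n$, $w(x)>0$ implies $|A_n\cap(x,x+\delta]|\ge\varepsilon/2$. By Lemma \ref{lem:renewal}(iii), for such $x$ we have $T<\infty$ and $Y_1\le x+\delta$ outside an event of probability $o(h^2)$, uniformly in $x$. In that case $w(x)\le\rho(x)\wedge\rho(Y_1)$. Hence $\int W_ne_n\le I_n+o(1)$.

For almost every $z$ with $a(z)>0$, the function $a$ has positive integral over every interval with endpoint $z$. For such $z$, Lemma \ref{lem:renewal}(iii) shows that $Z^-(z)\to z$ in probability, and so $\liminf_n W_n(z)\ge w(z)$. Thus $\tilde W_n:=(W_n\wedge w)1_{a>0}$ converges to $w1_{a>0}$ boundedly and a.e. It follows that $\tilde W_n^{1/2}G_n$ converges weakly to $w^{1/2}1_{a>0}\,rF'$. By weak lower semicontinuity of the norm,
\[
\mu_2\int_{J\cap\{a>0\}}wF'^2\le I_* .
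\]
Let $\varepsilon\downarrow0$ and then $\delta\downarrow0$, so that $w$ increases to $\rho$ a.e.\ on $\{a>0\}$. Then let $J\uparrow(\alpha,\beta)$. Together with Step 3 this gives $\mu_2\int_\alpha^\beta F'^2\rho\le I_*$. In particular $F\in H^1(\alpha,\beta)$, and we extend it to $\RR$ by constants.
\end{proof}

We now assemble the lines.

\begin{lemma}\label{lem:liminf}
If $h_n\to0$, $A_n\in\cA$ and $1_{A_n}\rightharpoonup a$, then $\displaystyle\liminf_n\frac{\lambda_{h_n}(A_n)}{h_n^2}\ge\frac{\mu_2}{2d}\,\Lambda(a)$.
\end{lemma}

\begin{proof}
Passing to a subsequence, we may assume that the ratio converges to some $\lambda_*<\infty$.

\emph{Step 1: truncation.} Choose $g_n$ with mean zero and variance one under the $n$-th target, and with $\cE(g_n)\le(\lambda_*+o(1))h_n^2$. For large $M$ put $f_n=(-M)\vee(g_n\wedge M)$. Both $f_n$ and $g_n-f_n$ are $1$-Lipschitz functions of $g_n$, so their Dirichlet forms are at most $\cE(g_n)$. The function $g_n-f_n$ vanishes outside a set of measure at most $C/M^2$. Lemma \ref{lem:small} therefore gives
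\begin{equation}\label{eq:var}
\liminf_n\Var f_n\ge1-\varepsilon_M,\qquad\text{where }\varepsilon_M\to0\text{ as }M\to\infty .
\end{equation}
Fix $M$. Along a subsequence, $f_n^j1_{A_n}\rightharpoonup b_j$ for $j=0,1,2$, with $b_0=a$. Put $\Omega=\{a>0\}$, and $f=b_1/a$ on $\Omega$. We may take $|f|\le M$.

\emph{Step 2: restriction to lines.} If functions $\varphi_n$ supported in $B$ satisfy $\varphi_n\rightharpoonup0$, then by polar coordinates
\[
\int\Big(\int_L\varphi_n\Big)^2dL=\frac2\omega\iint\frac{\varphi_n(x)\varphi_n(y)}{\|x-y\|^{d-1}}\,dy\,dx\to0 ,
\]
since the integral in $y$ tends to zero boundedly for each $x$. Apply this to $\varphi_n=\chi\cdot(f_n^j1_{A_n}-b_j)$, with $\chi$ in a countable dense subset of $C(B)$. Along a diagonal subsequence, the convergence $f_n^j1_{A_n}\rightharpoonup b_j$ then holds on almost every line.

By \eqref{eq:slice} and Fatou's lemma, $\int\liminf_nI_{h_n}(f_n;A_n\cap L)\,dL\le2\lambda_*\int a\rho$. So Lemma \ref{lem:line} applies on almost every line $L$. It gives a function $F_L$ which equals $f$ a.e.\ on $\Omega\cap L$, and it shows that $b_2=f^2a$ a.e. By \eqref{eq:var},
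\begin{equation}\label{eq:two}
\min_c\int(f-c)^2a\rho\ge(1-\varepsilon_M)\int a\rho,
\qquad
\mu_2\int\!\!\int_LF_L'^2\rho\;dL\le2\lambda_*\int a\rho .
\end{equation}

\emph{Step 3: linearity in the direction.} Extend $f$ by zero, and define the Borel function
\[
G_\theta(z)=1_\Omega(z)\limsup_{k\to\infty}\,2k^2\int_0^{1/k}1_\Omega(z+t\theta)\,\big(f(z+t\theta)-f(z)\big)\,dt .
\]
On almost every line $L$, with direction $\theta$, we have $G_\theta=F_L'$ a.e. Indeed both vanish a.e.\ off $\Omega$, and they agree at density points of $\Omega\cap L$ where $F_L$ is differentiable and equals $f$. Hence almost every $\theta$ is \emph{good}, meaning that $G_\theta\in L^2(\RR^d)$ and, for every $t\in\RR$,
\begin{equation}\label{eq:good}
f(z+t\theta)-f(z)=\int_0^tG_\theta(z+s\theta)\,ds\qquad\text{for a.e.\ }z\text{ with }z,\,z+t\theta\in\Omega .
\end{equation}

Fix a basis $\theta_1,\dots,\theta_d$ of good directions, and define $V$ by $V\cdot\theta_i=G_{\theta_i}$. Let $\theta=\sum_i\alpha_i\theta_i$ be good, and put $z_i=z+t\sum_{j\le i}\alpha_j\theta_j$. The set of $z\in\Omega$ for which some $z_i\notin\Omega$ has measure tending to zero with $t$. For almost every other $z\in\Omega$, \eqref{eq:good} gives
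\[
\frac1t\int_0^tG_\theta(z+s\theta)\,ds=\sum_{i=1}^d\frac1t\int_0^{t\alpha_i}G_{\theta_i}(z_{i-1}+s\theta_i)\,ds .
\]
Let $t\to0$. Continuity of translation in $L^2$ yields $G_\theta=\sum_i\alpha_iG_{\theta_i}=V\cdot\theta$ a.e.

By \eqref{eq:good} and polar coordinates, $(f,V)$ is admissible on $\Omega$. Since $\E(V\cdot\Phi)^2=\|V\|^2/d$, the second inequality in \eqref{eq:two} reads $\frac{\mu_2}{2d}\int\|V\|^2\rho\le\lambda_*\int a\rho$. Therefore $\frac{\mu_2}{2d}\Lambda(a)\le\lambda_*/(1-\varepsilon_M)$, and it remains to let $M\to\infty$.
\end{proof}

\begin{lemma}\label{lem:limsup}
If $A\in\cA$ and $(f,V)$ is admissible on $A$, then $\displaystyle\limsup_{h\to0}\int I_h(f;A\cap L)\,dL\le\frac{\mu_2}d\int\|V\|^2\rho$.
\end{lemma}

\begin{proof}
By \eqref{eq:adm}, on almost every line $f$ agrees a.e.\ on $A$ with a primitive $F$ of $V\cdot\theta$. Work on such a line, and put $\ell(x,y)=|A\cap[x,y]|/h$. Since $F'$ vanishes off $A$, the Cauchy--Schwarz inequality gives $(F(y)-F(x))^2\le h\,\ell(x,y)\int_x^yF'^2$. As $Y_1$ has an absolutely continuous law,
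\[
I_h(f;A)\le\int_AF'(z)^2\,\Psi_h(z)\,dz,
\qquad
\Psi_h(z):=\frac1h\int_{A\cap(-\infty,z)}\rho(x)\,\E_x[\ell(x,Y_1);\,T<\infty,\,Y_1>z]\,dx .
\]
By the reverse Fatou lemma, it suffices to show that $\Psi_h\le C$ and that $\limsup_h\Psi_h(z)\le\mu_2\rho(z)$ at every density point $z$ of $A$ in the line.

Lemma \ref{lem:renewal}(iii) gives $\PP_x[T<\infty,\,\ell(x,Y_1)\ge s]\le Ce^{-c\sqrt s}$. In particular $\ell(x,Y_1)1_{T<\infty}$ has a bounded second moment. By the Cauchy--Schwarz inequality, the expectation in $\Psi_h$ is at most $Ce^{-c\sqrt{\ell(x,z)}}$. The map $x\mapsto\ell(x,z)$ carries the measure $dx/h$ on $A\cap(-\infty,z)$ to Lebesgue measure on an interval. So $\Psi_h\le C$, and the points with $\ell(x,z)>s$ contribute at most $C\int_s^\infty e^{-c\sqrt t}dt$.

Let $z$ be a density point and fix $s$. For small $h$, the remaining points have the form $x=z-hy$ with $0<y\le2s$. Uniformly in such $y$,
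\[
\PP_x[T>1]=\int\xi(r)\,1_{A^c}\big(z+h(r-y)\big)\,dr\to0 .
\]
On $\{T=1\}$ we have $\ell(x,Y_1)\le R$, and $Y_1>z$ means $R>y$. So the expectation in $\Psi_h$ is at most $\E[R;R>y]+o(1)$. Letting $h\to0$ and then $s\to\infty$ gives
\[
\limsup_h\Psi_h(z)\le\rho(z)\int_0^\infty\E[R;R>y]\,dy=\mu_2\rho(z).\qedhere
\]
\end{proof}

The last lemma uses two known results. Put $\Lambda_0=\max\{\bpi^2/D^2,m\}$.
\begin{itemize}
\item[(L)] \emph{Localisation} \cite[Corollary 2.4]{KLS}. Let $O\subset\RR^d$ be bounded, open and convex, and let $g_1,g_2$ be continuous on $\bar O$ with $\int_Og_1>0$ and $\int_Og_2=0$. Then there is a log-concave probability measure $\nu$ on a segment in $\bar O$, possibly a point, with $\int g_1\,d\nu>0$ and $\int g_2\,d\nu=0$.
\item[(P)] \emph{Poincar\'e inequality} (\cite[Proposition 1.1]{FNT} and \cite{BL}). Let $w$ be an integrable weight on an interval of length at most $D$, with $-\log w(t)-mt^2/2$ convex. Then $\Lambda_0\min_c\int(F-c)^2w\le\int F'^2w$ for every Lipschitz $F$.
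\end{itemize}

\begin{lemma}\label{lem:PW}
Let $\rho$ be as in Theorem \ref{thm:limit}(ii). If $\|x-y\|\le D$ for almost every pair of points of $\Omega=\{a>0\}$, then $\Lambda(a)\ge\Lambda_0$.
\end{lemma}

\begin{proof}
Let $O$ be the interior of the convex hull of the density points of $\Omega$. It has diameter at most $D$ and contains almost all of $\Omega$. Let $(f,V)$ be admissible with $|f|\le M$, and extend $f$ by zero. For almost every $(x,y)\in\RR^d\times\RR^d$,
\[
|f(x)-f(y)|\le\int_{[x,y]}\|V\|+M1_{\Omega^c}(x)+M1_{\Omega^c}(y),
\]
where the integral is with respect to arc length. Let $f_r,a_r,G_r,e_r$ be the convolutions of $f$, $a$, $\|V\|$ and $M1_{\Omega^c}$ with a standard mollifier of radius $r$. Translating $x$ and $y$ together and averaging gives
\begin{equation}\label{eq:moll}
|f_r(x)-f_r(y)|\le\int_{[x,y]}G_r+e_r(x)+e_r(y)
\end{equation}
for almost every pair, and hence for every pair by continuity. We claim that for all $\delta>0$,
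\begin{equation}\label{eq:claim}
\min_c\int_O(f_r-c)^2a_r\rho\le\frac{1+\delta}{\Lambda_0}\int_OG_r^2\rho+(1+\delta^{-1})\int_Oe_r^2a_r\rho .
\end{equation}

Suppose not, and let $\bar c$ attain the minimum, so that $\int_O(f_r-\bar c)a_r\rho=0$. By (L) there is a log-concave measure $\nu$ on a segment $\Gamma$ with $\int(f_r-\bar c)a_r\rho\,d\nu=0$ and
\begin{equation}\label{eq:needle}
\int(f_r-\bar c)^2a_r\rho\,d\nu>\frac{1+\delta}{\Lambda_0}\int G_r^2\rho\,d\nu+(1+\delta^{-1})\int e_r^2a_r\rho\,d\nu .
\end{equation}
The first relation says that $\bar c$ minimises the left side of \eqref{eq:needle} among constants. In particular $\nu$ is not a point mass, since that side would then vanish. For $x\in\Gamma$ define
\[
F(x)=\inf_{y\in\Gamma}\Big\{f_r(y)+e_r(y)+\int_{[x,y]}G_r\Big\}.
\]
Then $F$ is Lipschitz with $|F'|\le G_r$, and $|F-f_r|\le e_r$ by \eqref{eq:moll}. Since $a_r\le1$, for every constant $c$ we have
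\[
(f_r-c)^2a_r\le(1+\delta)(F-c)^2+(1+\delta^{-1})e_r^2a_r .
\]
Integrate this against $\rho\,d\nu$, minimise over $c$ and apply (P) to $F$. The result contradicts \eqref{eq:needle}, which proves \eqref{eq:claim}.

As $r\to0$, we have $G_r\to\|V\|$ in $L^2$, while $f_r\to f$, $a_r\to a$ and $e_r^2a_r\to M^21_{\Omega^c}a=0$ boundedly and a.e. Letting $r\to0$ and then $\delta\to0$ in \eqref{eq:claim} gives $\Lambda_0\min_c\int(f-c)^2a\rho\le\int\|V\|^2\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
(i) Lemma \ref{lem:liminf} with $A_n=A$ gives the lower bound. For the upper bound, use each admissible $f$ as a test function for $\lambda_h(A)$, and apply \eqref{eq:slice} and Lemma \ref{lem:limsup}. The limit is positive by Theorem \ref{thm:gap}.

(ii) Choose $h_n\to0$ and $A_n\in\cA$ along which the lower limit is attained. Along a subsequence, $1_{A_n}\rightharpoonup a$ with $0\le a\le1$ and $\int a\ge v$. Moreover
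\[
\iint_{\|x-y\|>D}a(x)a(y)\,dy\,dx=\lim_n\iint_{\|x-y\|>D}1_{A_n}(x)1_{A_n}(y)\,dy\,dx=0 .
\]
The result now follows from Lemmas \ref{lem:liminf} and \ref{lem:PW}.
\end{proof}

\end{document}
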